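# Dynamic-Range Bounds for Sleeping Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fixed distribution over $N$ sleeping experts can imitate the best ranking to within $\epsilon$ per round by using geometrically decreasing weights. Its *spread*, the logarithm of the ratio between its largest and smallest weight, is then about $N\ln(1/\epsilon)$. We study how far this can be reduced when losses lie in $[0,1]$ and at most $K$ experts are awake in each round. For all $2\le K\le N$ and $0<\epsilon<1-1/K$, we prove lower and upper bounds of the form $N\ln(1/\epsilon)\,((1-\epsilon)N)^{-\rho}$ on the worst-case spread, up to constant factors and an additive $O(\log K)$. The two exponents $\rho$ are within a constant factor of each other. They agree asymptotically in two limits: $\rho\sim 2\epsilon/(K-1)$ as $\epsilon\to0$, and $\rho\sim1/((1-\epsilon)K)$ as $\epsilon\to1$ with $(1-\epsilon)K\to\infty$. In particular, for $\epsilon\le1/4$, geometric weights are optimal up to a constant factor exactly when $K=\Omega(\epsilon\log N)$. The lower bound also holds for online learners that choose their weights before seeing the awake set.

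**Keywords:** sleeping experts, rank benchmark, dynamic range, lower bounds

## 1 Introduction

In round $t$ of the sleeping experts problem, only a nonempty set $E_t\subseteq[N]$ of experts can be played, and expert $i\in E_t$ has loss $l_{t,i}\in[0,1]$. A learner is usually compared either with a fixed distribution (Freund et al., 1997) or with a fixed ranking (Kleinberg et al., 2010).

**Definition 1** *For a positive weight vector $u$ and a ranking $\sigma$, the **distributional loss** and the **rank loss** are*

$$L_T(u)=\sum_{t=1}^T\sum_{i\in E_t}\frac{u_i}{u(E_t)}\,l_{t,i},\qquad L_T(\sigma)=\sum_{t=1}^T l_{t,\sigma(E_t)},$$

*where $u(E)=\sum_{i\in E}u_i$ and $\sigma(E)$ is the first member of $E$ under $\sigma$.*

Bergam and Özcan (n.d.) observe that $\inf_uL_T(u)$ need not be attained. They approach the rank loss with the *rank-induced distribution*, whose weights are proportional to $1,\epsilon,\dots,\epsilon^{N-1}$ in rank order, and they conjecture that the two benchmarks are always equal. The conjecture is true, for a classical reason recalled in Section 3.1. It leaves open whether weights as small as $\epsilon^{N-1}$ are needed. This matters for any algorithm that keeps its weights above a floor, for instance by mixing in the uniform distribution.

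**Definition 2** *The **spread** of $u$ is $\mathrm{spr}(u)=\ln(\max_iu_i/\min_iu_i)$. Let $B(N,K,\epsilon)$ be the least $B$ such that every sequence, of any length $T$ and with all $|E_t|\le K$, satisfies*

$$\min_{\mathrm{spr}(u)\le B}L_T(u)\le\min_\sigma L_T(\sigma)+\epsilon T.$$

Uniform weights give $B(N,K,\epsilon)=0$ for $\epsilon\ge1-1/K$. Our contributions concern all smaller $\epsilon$.

- We construct an instance on which a ranking has zero loss, while average loss $\epsilon$ requires $1+\mathrm{spr}(u)\ge cN\ln(1/\epsilon)((1-\epsilon)N)^{-\rho_+}$. Here $c>0$ is universal and $\rho_+$ solves
$$\frac{1-(1-\rho_+)^K}{K\rho_+}=1-\epsilon.$$
For fixed $K$ and $\epsilon$, this exponent is exact on the instance.

- We give a randomized replacement for the rank-induced distribution. It achieves the same form of bound, plus $\ln K$, with any fixed fraction below one of an explicit exponent $\rho_-\ge\rho_+/3$. The ratio $\rho_-/\rho_+$ tends to one in the two limits stated in the abstract.

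- We deduce that the equality of the benchmarks is much more expensive in the adversarial case than in the stochastic cases treated by Bergam and Özcan. There, spread $(\ln K)/\epsilon$ suffices for every $N$. In the adversarial case with $\epsilon\le 1/4$, spread $\Omega(N\ln(1/\epsilon))$ is needed once $K=\Omega(\epsilon\log N)$.

## 2 Background

In this section we fix notation and review the closest earlier work.

### 2.1 Definitions

Throughout, $2\le K\le N$, and

$$k=K-1,\qquad s=1-\epsilon.$$

We describe weights by *scores* $f_i$, with $u_i\propto e^{-f_i}$. Spread at most $B$ means that the scores can be taken in $[0,B]$.

Given a ranking, we call $\sigma(E)$ the *leader* of $E$ and the other members its *competitors*. The leader's *share* is $u_{\sigma(E)}/u(E)$. A share of at least $s$ costs at most $\epsilon$ in extra loss. It also retains a fraction $s$ of the leader's reward $1-l_{t,\sigma(E)}$, which is why values of $\epsilon$ near one are of interest.

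**Online protocol** We use the allocation game of Bergam and Özcan. The learner first commits to a possibly random weight vector $p_t$. It then sees $E_t$, plays an expert drawn from $p_t$ restricted to $E_t$, and observes the losses of the awake experts.

### 2.2 Results for the Two Benchmarks

Kleinberg et al. (2010) obtain rank regret $O(\sqrt{TN\log N})$ by running Hedge on all rankings. Bergam and Özcan give a second-order version of this bound. They also prove that the benchmarks agree in expectation when either the losses or the availabilities are stochastic. Zhang (2025) bounds the error of geometric weights, which gives spread of order $N\ln(1/\epsilon)$ for small $\epsilon$.

In discrete choice, the rule $u_i/u(E)$ is the logit model. Mixtures of logit models can approximate any random utility model (McFadden and Train, 2000). By duality, Definition 2 asks how large the logit coefficients must be for such a mixture to approximate one ranking on all sets of size at most $K$. We know of no earlier bounds that capture the dependence on $K$.

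### 2.3 Results for Depth Reduction

The case $K=2$ is close to depth reduction in acyclic graphs, with awake pairs as edges and scores as levels. Deleting an $\epsilon$ fraction of the edges reduces depth $N$ to about $N^{1-\epsilon}$ (Erdős et al., 1975; Valiant, 1977). Schnitger (1983) constructs sparse graphs that resist depth reduction. Orderings with few levels are studied by Charikar et al. (2007), Guruswami et al. (2008) and Reiher et al. (2025). For pairs, a bound of shape $N^{1-\Theta(\epsilon)}$ is what this literature would suggest.

We borrow two ideas from it. One is to give up a random range of distance scales. The other is to put equal weight on all scales in a hard instance, as is also done by Alwen et al. (2017). Our lower bound also uses the method of Kaufman (1968), which averages the squared $L^2$ norm of a projection over directions.

Results about pairs control the expected *number* of competitors that beat a leader. For larger awake sets we need the probability that *at least one* does, and this could be much smaller if the errors were concentrated on a few leaders. Lemma 3 limits such concentration.

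## 3 Three Baseline Cases

In this section we settle the cases that have short proofs.

### 3.1 Unlimited Spread

The following representation is classical; see Yellott (1977).

**Lemma 1** *Let $Z_1,\dots,Z_N$ be independent standard exponential variables, and let $X_i=f_i+\ln Z_i$. For every $E$, the smallest $X_i$ with $i\in E$ belongs to $i$ with probability $u_i/u(E)$.*

**Proof** The variables $e^{X_i}$ are independent exponentials with rates $e^{-f_i}$. ■

**Claim 1** *Every sequence satisfies $\inf_uL_T(u)=\min_\sigma L_T(\sigma)$.*

**Proof** Let $\sigma_X$ sort the $X_i$ in increasing order. By Lemma 1, $L_T(u)=\mathbb E\,L_T(\sigma_X)\ge\min_\sigma L_T(\sigma)$. Conversely, the rank-induced distribution gives every leader a share of at least $1/(1+\epsilon+\epsilon^2+\cdots)=1-\epsilon$. Let $\epsilon\to0$. ■

### 3.2 Unlimited Awake Sets

**Claim 2** $(N-1)\ln(1/\epsilon)-\ln N\le B(N,N,\epsilon)\le(N-1)\ln(1/\epsilon)$.

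**Proof** The rank-induced distribution gives the upper bound. For the lower bound, take $E_t=\{t,\dots,N\}$ for $t=1,\dots,N-1$. Expert $t$ has loss zero in round $t$, and the others have loss one. The identity ranking has loss zero. With $S_t=u(E_t)$ and $S_N=u_N$, the AM–GM inequality gives

$$\frac{L_T(u)}{T}=\frac1{N-1}\sum_{t<N}\frac{S_{t+1}}{S_t}\ge\Big(\frac{u_N}{S_1}\Big)^{1/(N-1)}\ge\Big(\frac{e^{-\mathrm{spr}(u)}}N\Big)^{1/(N-1)}.\qquad■$$

### 3.3 Stochastic Losses or Availability

**Claim 3** *Let $|E_t|\le K$. Suppose that either (i) the losses are independent of the awake sets and have time-invariant means, or (ii) the losses are fixed in advance and the awake sets are i.i.d. Then some $u$ of spread at most $(\ln K)/\epsilon$ satisfies $\mathbb EL_T(u)\le\min_\sigma\mathbb EL_T(\sigma)+\epsilon T$.*

**Proof** Let $\mu_i$ be the mean loss of expert $i$ in case (i), and its time-averaged loss in case (ii). Replacing each $l_{t,i}$ by $\mu_i$ changes neither expected loss. Take $f_i=B\mu_i$ with $B=(\ln K)/\epsilon$. If $p$ is the restriction of $u$ to $E$, then

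$$\sum_{i\in E}p_i\mu_i=-\frac1B\ln\sum_{i\in E}e^{-B\mu_i}+\frac{\mathrm{Entropy}(p)}B\le\min_{i\in E}\mu_i+\epsilon.\qquad■$$

## 4 Spread Bounds for Sleeping Experts

In this section both losses and availability are adversarial, and $0<\epsilon<1-1/K$. Note that $sN>1$. For $\rho\in[0,1]$, define

$$\Phi(\rho)=\int_0^1(1-\rho v)^k\,dv=\frac{1-(1-\rho)^K}{K\rho}.$$

This function decreases from $1$ to $1/K$. Our two exponents are

$$\rho_+=\Phi^{-1}(s),\qquad \rho_-=\frac{\mu(\epsilon)}{k+\mu(\epsilon)},\qquad\text{where }\ \mu(\epsilon)=\max\Big\{2\epsilon,\frac{\epsilon}{1-\epsilon}\Big\}.$$

**Theorem 1** *There is a universal $c>0$, and for each $\delta\in(0,1/2)$ a constant $C_\delta$, such that for all $2\le K\le N$ and $0<\epsilon<1-1/K$,*

$$c\,N\ln(1/\epsilon)\,(sN)^{-\rho_+}-1\;\le\;B(N,K,\epsilon)\;\le\;C_\delta\,N\ln(1/\epsilon)\,(sN)^{-(1-2\delta)\rho_-}+\ln K.$$

We prove the lower bound in Section 4.1 and the upper bound in Section 4.2. First we compare the exponents.

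**Lemma 2** *On $[0,1]$ we have $(1/\Phi)'\ge k/2$. Moreover, $\rho_+\le\min\{1,\ 2\epsilon/(sk),\ 1/(sK)\}$.*

**Proof** The function $g(v)=(1-\rho v)^k$ takes values in $[0,1]$ and has integral $\Phi$. Hence $\int_0^1vg(v)\,dv\ge\Phi^2/2$, and

$$-\Phi'=k\int_0^1v(1-\rho v)^{k-1}\,dv\ge k\Phi^2/2.$$

This is the first assertion, and it gives $1/s\ge1+k\rho_+/2$. The last bound follows from $\Phi(\rho)\le1/(K\rho)$. ■

**Corollary 1**

1. *We always have $\rho_-\le\rho_+\le3\rho_-$.*
2. *As $\epsilon\to0$, both exponents are $(1+O(\epsilon))\,2\epsilon/(K-1)$, uniformly in $K$.*
3. *As $\epsilon\to1$ with $sK\to\infty$, both exponents are $(1+o(1))/(sK)$.*
4. *Let $N\to\infty$, with $K$ and $\epsilon\le1/4$ allowed to depend on $N$. Then $B(N,K,\epsilon)$ is $\Theta(N\ln(1/\epsilon))$ if $K=\Omega(\epsilon\ln N)$, and is $o(N\ln(1/\epsilon))$ if $K=o(\epsilon\ln N)$.*

**Proof** Letting $N\to\infty$ and then $\delta\to0$ in Theorem 1 gives $\rho_-\le\rho_+$. With $z=\mu(\epsilon)/k$, Lemma 2 gives $\rho_+\le\min\{1,2z\}\le3z/(1+z)=3\rho_-$.

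For part 2, compare $\rho_-=2\epsilon/(k+2\epsilon)$ with $\rho_+\le2\epsilon/(sk)$. For part 3, compare $\rho_-=\epsilon/(sk+\epsilon)$ with $\rho_+\le1/(sK)$. In part 4 both exponents are $\Theta(\epsilon/K)$, so Theorem 1 and the upper bound of Claim 2 apply. ■

### 4.1 The Lower Bound

Set $n=\lfloor N/2\rfloor$ and $\lambda=\max\{2,\tfrac12\ln(1/\epsilon)\}$. For integers $d\ge1$, define

$$\nu(d)=\min\{1/d,\,s\}+se^{\lambda}\,\mathbf 1(sd<\lambda),\qquad H=\sum_{d=1}^n\nu(d)+k\nu(1).$$

The main part of $\nu$ is $1/d$. The extra weight on short distances will produce the factor $\ln(1/\epsilon)$.

**Definition 3** *A round from the **hard distribution** $\mathcal D$ is drawn as follows.*

1. *Choose a leader $I$ uniformly from $[n]$, and give it loss zero.*
2. *Independently for each $r\in[k]$, choose at most one distance $d\in[n]$ with $d\equiv r\pmod k$. Each such $d$ has probability $k\nu(d)/H$.*
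3. *For each chosen $d$, wake expert $I+d$ and give it loss one.*

Since $\nu$ is nonincreasing, each residue class has total $\nu$-weight at most $\nu(1)+\frac1k\sum_{d\le n}\nu(d)=H/k$. So step 2 is well defined. The competitors are distinct, at most $K$ experts are awake, and the identity ranking has loss zero.

**Theorem 2** *There is a universal $c>0$ such that every $u$ with expected loss at most $\epsilon$ under $\mathcal D$ satisfies*

$$1+\mathrm{spr}(u)\ge c\,N\ln(1/\epsilon)\,(sN)^{-\rho_+}.$$

This implies the lower bound of Theorem 1. Indeed, take sequences whose empirical distributions converge to $\mathcal D$, and use compactness of the set of distributions with spread at most $B$.

Fix scores in $[0,B]$, where $B=\mathrm{spr}(u)$, and let $X_i$ be as in Lemma 1. Call $i<j$ *inverted* if $X_i>X_j$. Put

$$Q=B+3+\lambda,\qquad\Lambda=\ln(\lambda sn/Q)-9.$$

The next lemma shows that even a favored subset of the experts contains many inversions. The idea is to project the points $(i,X_i)$ by the map $(i,x)\mapsto i+Mx$. When $M$ is much smaller than $n/Q$, the image has length about $n$, which forces collisions. Two distinct points can collide only if they are inverted.

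**Lemma 3** *Let $\tau\in\mathbb R$ and $\tau_1,\dots,\tau_n\in[\tau,\tau+B]$. Define*

$$\alpha=\frac1n\sum_{i\le n}\mathbb P(X_i\le\tau_i),\qquad W_{ij}=\mathbb P(X_j<X_i\le\tau_i,\ X_j\le\tau_j).$$

*Then*

$$\frac1n\sum_{i<j\le n}\nu(j-i)\,W_{ij}\ge\frac{\alpha^2\Lambda}2-\alpha s.$$

**Proof** Let

$$\varphi_i(x)=\exp(x-f_i-e^{x-f_i})\,\mathbf 1(x\le\tau_i)$$

be the truncated density of $X_i$, and let $\alpha_i$ be its mass. Define

$$\psi_{ij}(y)=\int\varphi_i(x)\varphi_j(x-y)\,dx,\qquad P_{ij}(y)=\int_y^\infty\psi_{ij}.$$

For $i\ne j$ we have $P_{ij}(0)=W_{ij}$. For $h\ge0$ we have $\varphi_j(x-h)\ge e^{-h}\varphi_j(x)$, and therefore

$$P_{ij}(y+h)\ge e^{-h}P_{ij}(y).\tag{1}$$

Let $\tilde\varphi_i$ be the convolution of $\varphi_i$ with the uniform density on $[0,\lambda]$, and define $\tilde\psi_{ij}$ from these functions in the same way. Thus $\tilde\psi_{ij}$ is $\psi_{ij}$ convolved with a density that is supported on $[-\lambda,\lambda]$ and bounded by $1/\lambda$.

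We use two ranges of slopes,

$$\mathcal M_1=[1/s,\infty),\qquad\mathcal M_2=[1/(\lambda s),\,1/(2s)].$$

For $M\in\mathcal M_1$, the projected density and its squared norm are

$$h_M(z)=\frac1M\sum_{i\le n}\varphi_i\Big(\frac{z-i}M\Big),\qquad\int h_M^2=\frac1M\sum_{i,j\le n}\psi_{ij}\Big(\frac{j-i}M\Big).$$

For $M\in\mathcal M_2$, use $\tilde\varphi_i$ and $\tilde\psi_{ij}$ instead. In both cases $h_M$ has mass $\alpha n$. We bound

$$\mathcal E=\int_{\mathcal M_1\cup\mathcal M_2}\Big(\int h_M^2\Big)\frac{dM}M$$

from both sides.

*Upper bound on $\mathcal E$.* We have $\psi_{ii}(0)\le\alpha_i$ and $\tilde\psi_{ii}(0)\le\alpha_i/\lambda$. Each diagonal term therefore contributes at most $s\alpha_i$ on each range.

Now let $d=j-i>0$. The terms $(i,j)$ and $(j,i)$ are equal. After the substitution $y=d/M$, each contributes

$$\frac{W_{ij}-P_{ij}(sd)}d+\frac1d\int_{2sd}^{\lambda sd}\tilde\psi_{ij}(y)\,dy.\tag{2}$$

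If $sd\ge\lambda$, the integral is at most $P_{ij}(2sd-\lambda)\le P_{ij}(sd)$. So (2) is at most $W_{ij}/d=\nu(d)W_{ij}$.

If $sd<\lambda$, then (1) bounds the first term by $(1-e^{-sd})W_{ij}/d\le\min\{1/d,s\}W_{ij}$. It also gives $\tilde\psi_{ij}(y)\le P_{ij}(-\lambda)/\lambda\le e^\lambda W_{ij}/\lambda$ for $y\ge0$. The second term is thus at most $se^\lambda W_{ij}$, and again (2) is at most $\nu(d)W_{ij}$. Hence

$$\mathcal E\le2s\alpha n+2\sum_{i<j\le n}\nu(j-i)W_{ij}.\tag{3}$$

*Lower bound on $\mathcal E$.* Let $x_0=\min\{\tau,0\}$ and $x_i=\min\{\tau_i,f_i\}\in[x_0,x_0+B]$. Conditionally on $X_i\le\tau_i$, the variable

$$e^{X_i-x_i}=Z_i/\min\{1,e^{\tau_i-f_i}\}$$

has density at most $2$ on $[0,1]$ and at most $2e^{-v}$ at $v>1$. The conditional mean of $|X_i-x_i|$ is therefore at most $2+2/e<3$. It follows that $\int|x-x_0|\,\varphi_i(x)\,dx\le Q\alpha_i$, and the same bound holds for $\tilde\varphi_i$.

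Put $\gamma=\sqrt{MQ/n}$ and $J=Mx_0+[-\gamma n,(1+\gamma)n]$. By Markov's inequality, $h_M$ has mass at most $\gamma\alpha n$ outside $J$. Using $h^2\ge2\alpha h-\alpha^2$ on $J$, we get

$$\int h_M^2\ge2\alpha^2n(1-\gamma)-\alpha^2n(1+2\gamma)=\alpha^2n(1-4\gamma).$$

Integrate this over the slopes in $\mathcal M_1\cup\mathcal M_2$ that are at most $n/Q$. These have $dM/M$-measure at least $\ln(\lambda sn/Q)-\ln2$, and $\int_0^{n/Q}4\gamma\,dM/M=8$. So $\mathcal E\ge\alpha^2n\Lambda$. Comparing with (3) proves the lemma. ■

**Proof of Theorem 2** We first show that

$$\Lambda\le\rho_+H+9.\tag{4}$$

We may assume $\Lambda>0$. Then $\Lambda\le\ln(sn)\le H$.

*The leader's expected share.* For $i\le n$, define

$$b(i,x)=\frac1H\sum_{d\le n}\nu(d)\,\mathbb P(X_{i+d}<x),\qquad Y=b(I,X_I).$$

Condition on $I$ and $X_I$, and consider for each residue $r$ the event that its competitor is present and beats the leader. These $k$ events are independent, because the residue classes use disjoint sets of experts. Their probabilities average to $Y$. Lemma 1 and AM–GM give

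$$s\le\mathbb E[\text{leader's share}]\le\mathbb E(1-Y)^k.\tag{5}$$

*The distribution of $Y$.* Let $F$ be the distribution function of $\ln Z_1$, and let $p=\sum_{d\le n}\nu(d)/H$. The function $b(i,\cdot)$ is continuous and strictly increasing, and

$$pF(x-B)\le b(i,x)\le pF(x).$$

So for $\beta\in(0,p)$, the event $Y\le\beta$ has the form $X_I\le\tau_I$, with every $\tau_i\in[\tau,\tau+B]$ and $\tau=F^{-1}(\beta/p)$. Its probability $\alpha$ takes every value in $(0,1)$ as $\beta$ varies. By Lemma 3,

$$\mathbb E[Y\,\mathbf 1(Y\le\beta)]\ge\frac1{nH}\sum_{i<j\le n}\nu(j-i)W_{ij}\ge\frac{\alpha^2\Lambda}{2H}-\frac{\alpha s}H.$$

Let $y(v)$ be the quantile function of $Y$, and set

$$\eta=\frac sH,\qquad\rho=\frac{\Lambda}{(1+\eta)H}\le1,\qquad\tilde y(v)=\frac{y(v)+\eta}{1+\eta}.$$

The last inequality now reads

$$\int_0^\alpha(\tilde y(v)-\rho v)\,dv\ge0\qquad\text{for all }\alpha\in[0,1].\tag{6}$$

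We apply the usual majorization argument. By convexity,

$$(1-\rho v)^k\ge(1-\tilde y(v))^k+k(1-\tilde y(v))^{k-1}(\tilde y(v)-\rho v).$$

The coefficient $k(1-\tilde y(v))^{k-1}$ is nonnegative and nonincreasing in $v$. By (6), the last term therefore has nonnegative integral over $[0,1]$. Since $1-y=(1+\eta)(1-\tilde y)$, inequality (5) gives

$$s\le(1+\eta)^k\,\Phi(\rho).$$

We have $k\eta\le1$, because $H\ge k\nu(1)\ge ks$. Hence $(1+\eta)^k\le1+2k\eta$, and $1/\Phi(\rho)\le1/s+2k/H$. Lemma 2 gives $\rho\le\rho_++4/H$. Thus

$$\Lambda\le(1+\eta)(\rho_+H+4)\le\rho_+H+9,$$

which is (4).

*Solving for $B$.* From the definition of $\nu$,

$$H\le1+\ln(sN)+\lambda e^\lambda+ks(1+e^\lambda).$$

We have $\rho_+\le\min\{1,2\epsilon/(sk)\}$ and $e^\lambda=\max\{e^2,\epsilon^{-1/2}\}$. Hence $\rho_+H\le\rho_+\ln(sN)+O(1)$, with a universal constant. Also $\lambda s\ge e^{-4}\ln(1/\epsilon)$. So (4) yields

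$$Q\ge c'N\ln(1/\epsilon)(sN)^{-\rho_+}$$

for a universal $c'>0$.

It remains to check that $Q\le2B+5$. This is immediate if $\lambda=2$, so let $\lambda>2$. The expected number of competitors is $kp\ge k/(k+1)\ge1/2$. At least one is therefore present with probability at least $1-e^{-1/2}>1/3$. In that case $u$ loses at least $e^{-B}/2$. Thus $\epsilon\ge e^{-B}/6$, which gives $B\ge2\lambda-\ln6\ge\lambda$. ■

The exponent in Theorem 2 cannot be improved on this instance.

**Claim 4** *Fix $K$ and $\epsilon$, and let $N\to\infty$. The least spread with expected loss at most $\epsilon$ under $\mathcal D$ is $N^{1-\rho_++o(1)}$.*

**Proof** Fix $0<\rho<\rho_+$ and take $f_i=i/N^\rho$, which has spread at most $N^{1-\rho}$. The leader's share is $1/(1+\sum_de^{-d/N^\rho})$, where the sum is over the chosen distances. Since $H=\ln N+O(1)$, all $k$ competitors are present with probability tending to one. Their values of $\ln d/\ln N$ converge to independent uniform variables on $[0,1]$. The expected share thus tends to

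$$\mathbb E\,\frac1{1+\mathrm{Bin}(k,\rho)}=\Phi(\rho)>s.$$

Theorem 2 gives the matching lower bound. ■

### 4.2 The Upper Bound

We now round an arbitrary ranking to a random weight vector, without knowing the awake sets.

**Theorem 3** *Fix $\delta\in(0,1/2)$. For every ranking $\sigma$ there is a random $u$, always of spread at most*

$$C_\delta N\ln(1/\epsilon)(sN)^{-(1-2\delta)\rho_-}+\ln K,$$

*such that $\mathbb E[u_{\sigma(E)}/u(E)]\ge s$ whenever $1\le|E|\le K$.*

Applied to the best ranking, this gives $\mathbb EL_T(u)\le\min_\sigma L_T(\sigma)+\epsilon T$. Some outcome of $u$ does at least as well as the mean, which proves the upper bound of Theorem 1.

The construction lets the scores rise with rank and resets them at random points. A slow drift restores the order between distant experts. The leader is then at risk mainly from competitors in one random range of distances. It beats $V$ such competitors with probability about $1/(1+V)$ or more. When $s$ is small, we first set most of the experts aside.

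We use the following parameters, where $n$ now denotes a number of cells:

$$q=\max\{1,\lfloor\delta/s\rfloor\},\quad n=\lceil N/q\rceil,\quad\kappa=k/q,\quad s'=qs,\quad\epsilon'=1-s',\quad\mu'=\mu(\epsilon'),$$

$$a=\ln\frac{20}{\delta^3\epsilon'},\qquad w=1+\ln\kappa,\qquad z=\frac{(1-\delta)\mu'}\kappa,\qquad\rho=\frac z{1+z},$$

$$L=\ln\frac n{(1+a)w},\qquad\ln R=\rho L-\frac{10}{s'^2},\qquad\ell=L-\ln R.$$

**Algorithm 1** Random Resets (for $R>1$)

1. Split the experts, in rank order, into cells $1,\dots,n$ of size $q$, padding the last cell with dummies. Independently in each cell, make one uniformly random member *active*.
2. Draw $\ln D$ uniformly from $[\ln w,\ \ln w+\ell]$.
3. Place *resets* on $\mathbb R$ according to a Poisson process of rate $1/D$. Let $A(x)$ be the distance from $x$ back to the last reset.
4. Give the active expert of cell $x$ the score $a\,g(x)$, where
$$g(x)=\min\{A(x),(1+a)D\}+x/R.$$
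5. Give every inactive expert the score $2an/R+a+\ln k$.

**Proof of Theorem 3** *Parameters.* Since $s>1/K$, we have $q\le k$ and so $\kappa\ge1$. We always have $s'\ge\delta/2$, and $s'\le\delta$ if $q>1$. Also $sN\le n\le4sN/\delta$.

If $q=1$, then $q\mu'=\mu(\epsilon)$. Otherwise $q\mu'=(1-s')/s\ge(1-\delta)\mu(\epsilon)$. In both cases $z\ge(1-\delta)^2\mu(\epsilon)/k$, and so

$$\rho\ge(1-2\delta)\rho_-.$$

Moreover $\rho\le\mu'/\kappa\le4\epsilon'/(\delta\kappa)$, which gives $\rho\ln((1+a)w)=O_\delta(1)$. Hence

$$\ln R=\rho\ln n-O_\delta(1).\tag{7}$$

If $R\le1$, then $(sN)^\rho=O_\delta(1)$ by (7), and the rank-induced distribution already meets the claim. So assume $R>1$. Then $L>0$ and $\ell\ge(1-\rho)L>0$, and

$$\ln R+10/s'^2=\rho L\le z\ell.\tag{8}$$

*Spread.* Step 2 ensures $(1+a)D\le n/R$, so active scores lie in $[0,2an/R]$. Since $R\le n$, the spread is at most $3an/R+\ln k$. By (7), $n/R=O_\delta((sN)^{1-\rho})$. Finally, $as=O_\delta(\ln(1/\epsilon))$, because $s\le\ln(1/\epsilon)$ and either $\epsilon'=\epsilon$ or $\epsilon'\ge1/2$. This proves the bound on the spread.

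*Share.* Fix $E$. Its leader is active with probability $1/q$. Condition on this event, and let $x$ be the leader's cell. It suffices to show that the conditional expected share is at least $s'$.

The active competitors lie in cells $x+d$ with distinct $d\ge1$, and their expected number is at most $\kappa$. Call such a competitor *safe* if

$$g(x+d)-g(x)\ge\min\{d,w\}.$$

Relative to the leader, the inactive competitors have total weight at most $e^{-a}$. The safe ones have expected total weight at most $\sum_{d\ge1}e^{-ad}+\kappa e^{-aw}\le3e^{-a}$. Using $1/(1+v)\ge1-v$, we get

$$\mathbb E[\text{share}]\ge\mathbb P(\text{all active competitors are safe})-4e^{-a}.\tag{9}$$

Write $A(x)=yD$, where $y$ is standard exponential and independent of $D$. Suppose $y\le a$, which fails with probability $e^{-a}$. Then $yD+w\le(1+a)D$, since $w\le D$. A competitor at distance $d$ is now safe in either of two situations.

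- If $d\ge R(yD+w)$, the drift $d/R$ alone makes it safe.
- If there is no reset in the interval of length $\min\{d,yD+w\}$ ending at $x+d$, then $A(x+d)\ge yD+\min\{d,w\}$, which makes it safe.

These intervals lie to the right of $x$, where the resets are independent of $y$ given $D$. Let $V$ count the active competitors with $D<d\le RD$. The intervals of the competitors not made safe by the drift have total length at most $D(Vy+\sum_de_d)$, where

$$e_d=\begin{cases}d/D&d\le D,\\ w/D&D<d\le RD,\\ (y+1)\,\mathbf 1\big(d<RD(y+1)\big)&d>RD.\end{cases}$$

Given $y\le a$, $D$ and the active experts, all active competitors are therefore safe with probability at least

$$\exp\Big(-Vy-\sum_de_d\Big)\ge e^{-Vy}-\sum_de_d.$$

Integrated against $dD/D$ on $[w,\infty)$, the three cases of $e_d$ contribute at most $1$, $1$ and $(y+1)\ln(y+1)$. Since $\mathbb E[(y+1)y]=3$, we have $\mathbb Ee_d\le5/\ell$. Also $\mathbb E[e^{-Vy}\mid V]=1/(1+V)$. So (9) becomes

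$$\mathbb E[\text{share}]\ge\mathbb E\,\frac1{1+V}-5e^{-a}-\frac{5\kappa}\ell.\tag{10}$$

Each active competitor is counted by $V$ with probability at most $(\ln R)/\ell$. By (8),

$$\mathbb EV\le\frac{\kappa\ln R}\ell\le\mu'-\delta\mu'-\frac{10\kappa}{s'^2\ell}.$$

Let $\Psi(v)=\max\{1-v/2,\ 1/(1+v)\}$. Since $V$ is a nonnegative integer, $1/(1+V)\ge1-V/2$. Together with Jensen's inequality, this gives $\mathbb E[1/(1+V)]\ge\Psi(\mathbb EV)$.

We have $\Psi(\mu')=s'$, and $\Psi$ has slope at most $-s'^2/2$ on $[0,\mu']$. Therefore

$$\mathbb E\,\frac1{1+V}\ge s'+\frac{\delta\mu's'^2}2+\frac{5\kappa}\ell\ge s'+5e^{-a}+\frac{5\kappa}\ell.$$

The last step uses $\mu'\ge2\epsilon'$ and $s'\ge\delta/2$. By (10), the conditional expected share is at least $s'$. ■

### 4.3 Consequences for Online Learners

Both bounds carry over to the protocol of Section 2.1, even though the learner may change its weights and randomize in every round.

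**Corollary 2** *Consider learners whose vectors $p_t$ always have spread at most $B$, playing against an oblivious adversary with $|E_t|\le K$.*

1. *If $B$ is less than the lower bound of Theorem 1, every such learner has expected rank regret greater than $\epsilon T$ on some sequence of length $T$, for every $T$.*
2. *If $B$ is at least the upper bound of Theorem 1, some such learner has expected rank regret at most $\epsilon T+O(\sqrt{TN\log N})$.*

**Proof** For part 1, draw the rounds independently from $\mathcal D$. The vector $p_t$ is independent of round $t$, so Theorem 2 applies to each round. For part 2, draw a ranking from Hedge on all $N!$ rankings and round it by Theorem 3. ■

For example, let $K=2$, so that $\rho_+=2\epsilon$, and let $N\ge8$. Expected regret at most $r$, where $0<r\le T/\ln N$, then forces

$$1+B=\Omega(N\ln(T/r)).$$

On sequences drawn from $\mathcal D$, the leading ranking always has zero loss and hence zero variance. The second-order bound of Bergam and Özcan (Theorem 4 there) gives regret $O(N\log N)$ on them. For $T$ large compared with $N\log^2N$, a learner in this protocol can match that guarantee only with weight ratios of $(T/(N\log N))^{\Omega(N)}$.

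The order of play matters here. A learner that sees $E_t$ before choosing its weights is not restricted by Corollary 2.

## 5 Conclusion

The distributional and rank benchmarks are equal, but approaching their common value can require very uneven weights. For $\epsilon\le1/4$, the spread of the rank-induced distribution can be improved by more than a constant factor only when the awake sets are small compared with $\epsilon\log N$. In that range, the possible saving is a factor $N^{\Theta(\epsilon/K)}$, up to constants.

We have not determined the exact worst-case exponent for fixed $K$ and $\epsilon$. It lies between $\rho_-$ and $\rho_+$, and Claim 4 shows that a stronger lower bound would need a different instance. A natural candidate would correlate the distances of the competitors, which our instance draws independently.

## References

Joël Alwen, Jeremiah Blocki, and Ben Harsha. Practical graphs for optimal side-channel resistant memory-hard functions. In *ACM Conference on Computer and Communications Security*, 2017.

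Noah Bergam and Arman Özcan. Second-order bounds for sleeping experts. Report, Columbia University, n.d.

Moses Charikar, Konstantin Makarychev, and Yury Makarychev. On the advantage over random for maximum acyclic subgraph. In *Foundations of Computer Science*, 2007.

Paul Erdős, Ronald L. Graham, and Endre Szemerédi. On sparse graphs with dense long paths. *Computers and Mathematics with Applications*, 1, 1975.

Yoav Freund, Robert E. Schapire, Yoram Singer, and Manfred K. Warmuth. Using and combining predictors that specialize. In *ACM Symposium on Theory of Computing*, 1997.

Venkatesan Guruswami, Rajsekar Manokaran, and Prasad Raghavendra. Beating the random ordering is hard: Inapproximability of maximum acyclic subgraph. In *Foundations of Computer Science*, 2008.

Robert Kaufman. On Hausdorff dimension of projections. *Mathematika*, 15, 1968.

Robert Kleinberg, Alexandru Niculescu-Mizil, and Yogeshwer Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 80(2), 2010.

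Daniel McFadden and Kenneth Train. Mixed MNL models for discrete response. *Journal of Applied Econometrics*, 15(5), 2000.

Christian Reiher, Vojtěch Rödl, Marcelo Sales, and Mathias Schacht. Relative Turán densities of ordered graphs. arXiv:2501.06853, 2025.

Georg Schnitger. On depth-reduction and grates. In *Foundations of Computer Science*, 1983.

Leslie G. Valiant. Graph-theoretic arguments in low-level complexity. In *Mathematical Foundations of Computer Science*, 1977.

John I. Yellott. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *Journal of Mathematical Psychology*, 15(2), 1977.

Tiantian Zhang. Rank-induced PL mirror descent: A rank-faithful second-order algorithm for sleeping experts. arXiv:2509.18138, 2025.
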